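# Tight Regret–Synchronization Trade-offs for Peer-to-Peer Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cooperative Thresholded Lasso (CTL) of Barghi, Cheng and Maghsudi, $N$ agents solve an $s$-sparse, $d$-dimensional contextual linear bandit with $\mathcal O(\log T)$ synchronizations. Its stated regret bound is the same whether the agents use a server or each contacts one random neighbor. We determine, up to constant factors, what any algorithm can gain from $M$ synchronizations, even with unlimited messages. The minimax regret per agent is $\sqrt{sT\log d/\Gamma}$ for an explicit speed-up $\Gamma$. With a server, $\Gamma=N^{1-2^{-M}}$. With one contact per agent, $\Gamma=2^{M/2}$ for $M\le\log_2N$, and a speed-up of order $N$ takes $(1+o(1))\log_2N\cdot\log_2\log_2N$ synchronizations. When $s\gtrsim M^2$, both lower bounds hold even if the synchronization times are chosen by a scheduler that knows the parameter. For exchanges along an arbitrary graph at fixed times, $\Gamma$ solves a nonlinear renewal equation. On CTL's geometric schedule with ratio at least two, a server can reduce the regret by a factor $\sqrt N$, whereas no peer-to-peer algorithm gains more than $\mathcal O(\sqrt{\log N})$.

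## 1 Introduction

A group of $N$ agents facing the same bandit collects $N$ times as much data as one agent. Ideally, the regret of each member then falls by a factor $\sqrt N$, which we call *linear speed-up*. Since synchronization is costly, one would like to obtain this gain while synchronizing rarely.

Barghi, Cheng and Maghsudi [3] study sparse contextual bandits in which all agents synchronize at the rounds $\xi,\xi^2,\dots$. Their centralized algorithm, CCTL, uses a server. In their decentralized algorithm, DCTL, each agent reads the message of one random neighbor. They state one regret bound for both, and its leading term does not decrease with $N$. This raises two questions. How much can this bound improve with $N$ for a given number of synchronizations? And are the two frameworks really equally powerful?

Information needs about $\log_2N$ one-neighbor exchanges to spread, and it goes stale as the agents keep playing. One might hope to overlap the spreading of successive batches of data, so that this cost is paid only once. We prove that it must be paid about $\log_2\log_2N$ times. Our contributions are the following.

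- **The Peer-to-Peer Trade-off:** We find the minimax regret for every $M$ up to constant factors (Theorem 2). Each of the first $\log_2N$ synchronizations reduces it by a factor $2^{1/4}$. In general, $q\lceil\log_2N\rceil$ peer-to-peer synchronizations are worth as much as $q$ synchronizations with a server (Theorem 1). The Lasso with random contacts attains the bound once the synchronizations are grouped into bursts.
- **Lower Bounds for Every Timing Rule:** These lower bounds allow unlimited messages and data-dependent contacts. If $s\gtrsim M^2$, they lose only a constant factor against a scheduler that sees all the data and the parameter. They therefore cover event-triggered synchronization.
- **Arbitrary Networks:** Suppose that all neighbors in a graph exchange data at each synchronization. We find the optimal fixed schedule and the minimax regret, up to constants, for every graph (Theorem 3). On tori, the speed-up is the volume of a ball of radius $M$. On locally tree-like graphs, it is the square root of that volume.

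### 1.1 Related Works

Our problem lies between batched learning and bandits on networks.

A single learner needs about $\log\log T$ batches for near-minimax regret [4, 7, 14]. Ren and Zhou [16] prove this for sparse contextual bandits, up to logarithmic factors. We borrow two ideas from this literature: doubly exponential grids, and the argument of Gao et al. [7] that examines the first deadline a schedule misses. The exponent in Theorem 1 is the one these ideas predict. For adaptive grids, the lower bounds in [7] and [16] lose factors $M^{-2}$ and $M^{-4}2^{-7M/2}$, respectively. We avoid such a loss by placing all signal scales in one instance. Tao et al. [19] and Karpov and Zhang [9] count communication rounds for best-arm identification and for gap-dependent multi-armed regret. In all these models, one round makes all data common knowledge.

Bandit algorithms on networks often communicate in every round [10, 12, 15]. Chawla et al. [5] give gap-dependent guarantees for multi-armed bandits under a limited gossip budget. Amani et al. [1] and Salgia and Zhao [17] bound the number of bits exchanged with a server. We know of no earlier matching bounds on minimax regret in terms of the number of synchronizations, either for one-neighbor exchanges or for general graphs.

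Our statistical assumptions and Lasso analysis follow [2, 13]. For arbitrary graphs we use exponential weights, whose cumulative risk bound is classical [8, 20]. Liu and Song [11] also save a logarithmic factor in sparse bandits by controlling cumulative estimation error.

Section 2 defines the model and Section 3 gives the algorithms. Section 4 states the bounds, and Section 5 applies them to CTL. The appendices contain the full proofs.

## 2 Problem Formulation

### 2.1 Model and Notation

In round $t\in[T]$, agent $i\in[N]$ sees a tuple of at most $K$ context vectors in $\mathbb R^d$. Tuples are drawn from a distribution $p$, independently across agents and rounds. The agent selects one vector $A_t^i$ and receives
$$y_t^i=\langle A_t^i,\theta^*\rangle+\omega_t^i .$$
The noise variables are centered, $1$-sub-Gaussian, and independent of each other and of the contexts. A *sample* consists of the contexts, action and reward of one agent in one round. We write $R_i(T)$ for the expected cumulative regret of agent $i$ against the best vector of each round.

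A *schedule* is a sequence of integers $0=t_0\le t_1\le\dots\le t_M\le t_{M+1}=T$. Synchronization $l\in[M]$ takes place after round $t_l$, and several may follow the same round. At a synchronization, each agent learns everything that its *contacts* knew just before it. We consider three frameworks.

- **Centralized.** Every agent is a contact of every other agent, through a server.
- **Peer-to-peer.** Each agent chooses one other agent as its contact, using what it knows. Being contacted reveals nothing.
- **Graph.** The contacts of an agent are all its neighbors in a fixed graph $G$.

Agents may share randomness. A schedule is *fixed* if it is set deterministically in advance. It is *omniscient* if, after each round, a scheduler that knows $\theta^*$ and all the data decides how many synchronizations to hold, subject to the total $M$. The agents observe when synchronizations occur and receive nothing else from the scheduler.

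**Notation.** Let $n_i(t)$ be one plus the number of samples that agent $i$ knows when it acts in round $t$. Let $V$ be nondecreasing with $V(0)=1$. Suppose that, through $m$ consecutive synchronizations, information can reach $i$ from at most $V(m)$ agents, including $i$. Then, for $t_k<t\le t_{k+1}$,
$$n_i(t)\le t-t_k+\sum_{l=0}^{k-1}(t_{l+1}-t_l)V(k-l)=t+\sum_{m=1}^k\big(V(m)-V(m-1)\big)t_{k+1-m}.\tag{1}$$
In the graph framework, equality holds with $V(m)=V_i(m)$, the size of the ball of radius $m$ around $i$. In the other two frameworks we may take $V(m)=F^{\min(m,L)}$, where
$$(F,L)=(N,1)\ \text{ (centralized)},\qquad (F,L)=(2,\lceil\log_2N\rceil)\ \text{ (peer-to-peer)}.$$

Let $\Sigma$ be the second-moment matrix of a uniformly chosen arm. Put $\|x\|_\Sigma^2=x^\top\Sigma x$ and $D=s\log d$.

### 2.2 Assumptions

Fix constants $K\ge2$ and $\phi_0,\kappa\in(0,1]$.

**Assumption 1 (Boundedness).** We have $\|\theta^*\|_0\le s$ and $\|\theta^*\|_1\le1$, and all context vectors lie in $[-1,1]^d$.

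**Assumption 2 (Compatibility).** Let $S$ be the support of $\theta^*$. If $\|x_{S^c}\|_1\le3\|x_S\|_1$, then $\phi_0^2\|x_S\|_1^2\le s\|x\|_\Sigma^2$.

These are the first two assumptions of [3], normalized.

**Assumption 3 (Greedy diversity).** For every $\beta$, the arm $A$ that maximizes $\langle A,\beta\rangle$, with ties broken uniformly, satisfies $\mathbb E[AA^\top]\succeq\kappa\Sigma$.

Relaxed symmetry and balanced covariance serve in [3, 13] to establish this property. For two arms and a distribution invariant under negation, it holds with $\kappa=1$. Indeed, the probabilities of choosing a given arm on a tuple and on its negation sum to one.

Our hard instances have two arms, a symmetric context distribution and $\Sigma=I$. They therefore also satisfy all five assumptions of [3].

Throughout, $N\ge2$, the dimension $d$ exceeds an absolute constant, and
$$s\le\sqrt d,\qquad T\ge Ns^3\log d,\qquad NT\le d^{c_0}\tag{2}$$
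for an arbitrary constant $c_0$. The second condition makes the Lasso's burn-in negligible. The third gives $\log(dNT)=\mathcal O(\log d)$. Constants $C$, and those hidden in $\asymp$, depend only on $K,\phi_0,\kappa,c_0$.

The minimax regret $R^*(M)$ is the infimum, over algorithms and fixed schedules, of the supremum of $\max_iR_i(T)$ over instances satisfying Assumptions 1–3.

## 3 Algorithm

In both algorithms below, agents forward all samples they know. They play greedily with respect to an estimate of $\theta^*$ and break ties uniformly.

### 3.1 Centralized and Peer-to-Peer Frameworks

Write $M=qL+r$ with $0\le r<L$. Split the synchronizations into $B=q+1$ bursts, of lengths $m_1=r$ and $m_2=\dots=m_B=L$. Define
$$\Gamma_0=1,\qquad\Gamma_b=\sqrt{\Gamma_{b-1}F^{m_b}},\qquad\text{so that}\quad\Gamma_B=F^{\,L-(L-r/2)2^{-q}}.\tag{3}$$
This sequence is nondecreasing and bounded by $F^L\le2N$.

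> **Algorithm 1: Burst Lasso**
>
> Set $u=T/\Gamma_B$ and $x_b=2^{b-B-1}u\,\Gamma_{b-1}$ for $1\le b\le B+1$.
>
> 1. In each round, an agent that knows $n$ samples $(A_j,y_j)$ uses a minimizer of $\frac1n\sum_j(y_j-\langle A_j,\beta\rangle)^2+4\varepsilon_n\|\beta\|_1$, where $\varepsilon_n=\sqrt{2\log(4d^2T)/n}$. If $n=0$, it uses $0$.
> 2. For $b\le B$, hold $m_b$ synchronizations after round $\lceil x_b\rceil$. In the peer-to-peer framework, each contact is drawn independently and uniformly from the other agents.

### 3.2 Graph Framework

Let $S_i(m)$ be the number of agents at distance exactly $m$ from $i$. Define $h_0=1$, and let $h_k$ be the positive root of
$$h_k^2=h_k+\min_{i\in[N]}\sum_{m=1}^kS_i(m)\,h_{k-m}.\tag{4}$$
By induction, $h_k$ is nondecreasing. Hence $h_k\le\min_iV_i(k)\le N$.

Let $\Theta$ be the set of $s$-sparse vectors in the unit $\ell_1$-ball whose entries are multiples of $1/(sNT)$. By (2), $\log|\Theta|\le CD$.

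> **Algorithm 2: Renewal Schedule with Exponential Weights**
>
> Set $u=T/h_M$, $U=4u$, and $t_l=\lceil uh_{l-1}\rceil$ for $l\in[M]$.
>
> 1. Each agent lists its samples by time of arrival, breaking ties by round and then by owner.
> 2. It lets $\bar\beta_j$ be the mean of the distribution on $\Theta$ proportional to $\exp\big(-\frac14\sum_{l<j}(y_l-\langle A_l,\beta\rangle)^2\big)$.
> 3. In round $t$ it uses $\hat\theta_t$, the average of $\bar\beta_{\lceil x\rceil}$ over $x\in\big((t-1)^2/U,\ t^2/U\big]$.

Algorithm 1 runs in polynomial time. Algorithm 2 takes time exponential in $s$, and its role is to identify the minimax rate.

## 4 Performance Analysis

### 4.1 Centralized Framework

**Theorem 1.** *In the centralized framework, for every $M\ge0$,*
$$R^*(M)\asymp\sqrt{\frac{sT\log d}{N^{1-2^{-M}}}}.$$
*Algorithm 1 attains this rate. If $s\ge C(M+1)^2$, the lower bound also holds for omniscient schedules.*

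### 4.2 Decentralized Peer-to-Peer Framework

**Theorem 2.** *Let $L=\lceil\log_2N\rceil$ and $M=qL+r$ with $0\le r<L$. In the peer-to-peer framework,*
$$R^*(M)\asymp\sqrt{\frac{sT\log d}{N}}\;\cdot\;2^{(L-r/2)/2^{q+1}}.$$
*In particular, $R^*(M)\asymp2^{-M/4}\sqrt{sT\log d}$ for $M\le L$. Algorithm 1 attains this rate. If $s\ge C(M+1)^2$, the lower bound also holds for omniscient schedules.*

The lower bounds in Theorems 1 and 2 hold for each agent separately. They remain valid if contacts are restricted to a graph or messages are restricted to support estimates. Some relation between $s$ and $M$ is needed for omniscient schedules, since a scheduler with many synchronizations can encode $\theta^*$ in their timing.

*Proof sketch.* The two theorems share three ingredients.

- **A Multi-Scale Hard Instance:** The parameter consists of independent blocks of different magnitudes. Each decision depends on one block, namely block $k$ with probability $\pi_k$. Whatever the schedule, some block stays unlearned for too long.

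**Lemma 1.** *Fix a framework, an agent $i$ and a finite set $J$. For $k\in J$, take reals $\pi_k>0$ and $\bar n_k\ge s^2\log d$, and integers $s_k\ge1$ and $g_k\in[T]$, with $\sum\pi_k=1$ and $\sum s_k\le s$. Let $\mathcal Q$ be a set of schedules such that:*

*(a) each schedule in $\mathcal Q$ has an index $k$ for which $n_i(g_k)\le\bar n_k$ in every run with that schedule;*

*(b) $|\mathcal Q|\sum_kd^{-s_k/256}\le1/2$.*

*Then, for every algorithm and every omniscient scheduler with values in $\mathcal Q$, some instance has*
$$R_i(T)\ge\frac1{160}\min_{k\in J}\pi_kg_k\sqrt{\frac{s_k\log d}{\bar n_k}}.$$

Taking one schedule and one block gives a useful special case. If a fixed schedule forces $n_i(t)\le\bar n$, where $\bar n\ge s^2\log d$, then some instance has
$$R_i(T)\ge\frac{t}{160}\sqrt{D/\bar n}.\tag{5}$$

- **Regret of the Pooled Lasso:** The regret in a round is controlled by the number of known samples.

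**Lemma 2.** *Suppose that the schedule and contacts are independent of the data, and that all agents follow step 1 of Algorithm 1. Then*
$$R_i(T)\le Cs^2\log d+C\sum_{t=1}^T\mathbb E\sqrt{D/n_i(t)}.$$

- **Spread under Random Contacts:** Read backward in time, a burst is the classical rumor-spreading process [6]. We need a negative moment of its size.

**Lemma 3.** *Let $W_m$ be the number of agents whose knowledge reaches agent $i$ through $m$ synchronizations with independent uniform contacts. Then $\mathbb E[1/W_m]\le2^{-m}+2/N$.*

Appendix B combines these lemmas. The main step is to choose a deadline for each synchronization so that the weights $\pi_k$ cost only a constant factor.

### 4.3 Arbitrary Networks

**Theorem 3.** *In the graph framework, for every graph $G$ and every $M\ge0$,*
$$R^*(M)\asymp\sqrt{\frac{sT\log d}{h_M}},$$
*where $h_M$ is defined by (4). The constants do not depend on $G$, and Algorithm 2 attains this rate.*

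*Proof sketch.* The lower bound (5) involves $\max_t t/\sqrt{n_i(t)}$. The sum in Lemma 2 can exceed this maximum by a logarithmic factor. The next lemma closes the gap.

**Lemma 4.** *Fix a schedule in the graph framework and a number $U$ such that $n_i(t)\ge t^2/U$ for all $i$ and $t$. Then steps 1–3 of Algorithm 2 give $R_i(T)\le C\sqrt{UD}$ for every $i$.*

It remains to minimize $U$ over schedules. The best choice postpones each synchronization for as long as this inequality permits, which leads to (4). The details are in Appendix C.

**Remark 1.** Put $V(m)=\min_iV_i(m)$. Monotonicity and (4) give $h_k^2\ge h_{k-m}V(m)$ for $m\le k$.

Suppose first that $V(\lfloor k/2\rfloor)\ge cV(k)$ for all $k$, as on tori of fixed dimension. Induction with $m=\lceil k/2\rceil$ gives $c^2V(M)\le h_M\le V(M)$.

Suppose instead that $G$ is $(f+1)$-regular with $f\ge2$ and girth greater than $2M$. Then $S_i(m)\le2f^m$. By (4), $H=\max_{k\le M}h_kf^{-k/2}$ satisfies $H^2\le2H\sum_{l\ge0}f^{-l/2}$, so $H\le7$. Since $h_M^2\ge V(M)\ge f^M$, we obtain $h_M\asymp\sqrt{V(M)}$.

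## 5 Consequences for the Cooperative Thresholded Lasso

The first consequence concerns the number of synchronizations. It follows from Theorems 1 and 2 because $L/2<L-r/2\le L$.

**Corollary 1.** *Regret $\mathcal O(\sqrt{sT\log d/N})$ is achievable with a server if and only if $M\ge\log_2\log_2N-\mathcal O(1)$. In the peer-to-peer framework, it is achievable if and only if*
$$M\ge\log_2N\,\big(\log_2\log_2N-\mathcal O(1)\big).$$

Suppose that $N$ is a fixed power of a known horizon $T$. Then the $\mathcal O(\log T)$ budget of [3] is exponentially larger than a server needs. The same budget is too small for linear speed-up with one-neighbor exchanges.

The second consequence concerns the timing used in [3].

**Corollary 2.** *Fix $\xi>1$ and synchronize after the rounds $\lfloor\xi^l\rfloor<T$, $l\ge1$. With a server, regret $\mathcal O_\xi(\sqrt{DT/N})$ is achievable. Every peer-to-peer algorithm has an instance with*
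$$R_i(T)\ge\frac1{160}\sqrt{\frac{DT}{H_\xi}},\qquad H_\xi=1+\sum_{m=0}^{\lceil\log_2N\rceil-1}(2/\xi)^m .$$

*Proof.* With a server, $n_i(t)\ge Nt/(2\xi)$ for $t>\xi$, so Lemma 2 and (2) apply. For the lower bound, let $k$ be the last synchronization. Then $\xi^k\le T$, so $t_{k+1-m}\le T\xi^{1-m}$. Now (1) gives $n_i(T)\le TH_\xi$, and (5) finishes the proof. ∎

The quantity $H_\xi$ is bounded for $\xi>2$. It equals $1+\lceil\log_2N\rceil$ for $\xi=2$, and has order $N^{1-\log_2\xi}$ for $\xi<2$. For $\xi\ge2$, therefore, no change to the messages or the estimator of DCTL can improve on the single-agent minimax rate by more than $\mathcal O(\sqrt{\log N})$.

## 6 Conclusion

We determined the minimax regret of cooperative sparse linear bandits as a function of the number of synchronizations. The results cover a server, one-neighbor exchanges, and exchanges along any graph. They show that the two frameworks of [3] differ substantially in what they allow.

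Our upper bounds forward raw samples, so we make no claim that support estimates alone attain them. The upper bound in Theorem 2 lets an agent contact any other agent, and Theorem 3 treats fixed schedules. The exact rate for one-neighbor exchanges restricted to an arbitrary graph remains open.

## Appendix A: Proof of Lemmas

We first record a property of every fixed schedule, which we call *sequential exposure*. Given the internal randomness, the samples known to an agent can be generated one at a time. The identity of the next sample, and the rule that selects its action, are determined by the samples already generated. Its contexts and noise are therefore independent of those samples.

To see this, compute an agent's state recursively. To obtain its state after a round, first compute its state before the round, and then generate its sample. To obtain its state after a synchronization, first compute its previous state, which determines its contacts. Then compute the previous states of those contacts. Samples that were already generated are reused. This procedure generates exactly the samples that the agent knows.

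If the contacts are independent of the data, we condition on them. The order in step 1 of Algorithm 2 then has the same property, because whoever knows a sample also knows everything its owner knew before that round. For greedy agents, we generate the tie-breaking randomness together with each sample. Assumption 3 then gives
$$\mathbb E[A_jA_j^\top\mid\text{samples }1,\dots,j-1]\succeq\kappa\Sigma.\tag{6}$$

### A.1 Proof of Lemma 1

**The instance.** Choose disjoint blocks of coordinates indexed by $k\in J$. Block $k$ consists of $s_k$ groups of $w=\lfloor d/s\rfloor$ coordinates. In each of its groups, independently, give one uniformly chosen coordinate the value
$$\mu_k=\sqrt{\frac{\log d}{256\,\bar n_k}}.$$
Call the resulting vector $\theta^k$, and let $\theta^*=\sum_k\theta^k$. Then $\|\theta^*\|_1\le1/16$ and $\|\theta^k\|_2=\mu_k\sqrt{s_k}$.

To draw the contexts, take $X$ uniform on $\{\pm1\}^d$ and an independent *type* that equals $k$ with probability $\pi_k$. The first arm is $X$. The second is $X$ with the block of that type negated. Both arms are uniform on the cube and the pair is symmetric, so Assumptions 1–3 hold. The noise is standard Gaussian.

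We bound the regret averaged over $\theta^*$. We may therefore fix all internal randomness of the agents and the scheduler.

**One round.** Given its knowledge before round $t$, agent $i$ responds to type $k$ with a function $f(X)\in\{\pm1\}$, where $+1$ denotes the first arm. Let $v_{t,k}=\mathbb E_X[f(X)X]$. Bessel's inequality gives $\|v_{t,k}\|_2\le1$. The conditional regret on type $k$ is
$$\rho_{t,k}=\mathbb E_X|\langle X,\theta^k\rangle|-\langle v_{t,k},\theta^k\rangle\ge0 .$$
Khinchin's inequality [18] states that $\mathbb E|\langle X,\theta\rangle|\ge\|\theta\|_2/\sqrt2$. Hence $\rho_{t,k}\ge\|\theta^k\|_2/5$ outside the event
$$\mathcal L_{t,k}=\{\langle v_{t,k},\theta^k\rangle\ge\|\theta^k\|_2/2\}.$$

**A guess independent of the block.** Fix $v$ with $\|v\|_2\le1$. At most $16s_k$ of its coordinates exceed $1/(4\sqrt{s_k})$ in absolute value. Let $Z$ be the number of these that lie in the support of $\theta^k$. Then
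$$\langle v,\theta^k\rangle\le\|\theta^k\|_2/4+\mu_k\sqrt Z.$$
Thus $\langle v,\theta^k\rangle\ge\|\theta^k\|_2/2$ requires $Z\ge s_k/16$. The variable $Z$ is a sum of independent Bernoulli variables with total mean at most $16s_k/w$. Since $w\ge\lfloor\sqrt d\rfloor$ and $d$ is large, the Chernoff bound gives
$$\mathbb P(Z\ge s_k/16)\le(256e/w)^{s_k/16}\le d^{-s_k/64}.\tag{7}$$

**One schedule.** Force a schedule that guarantees $n_i(g_k)\le\bar n_k$, and let $t\le g_k$. Let $\mathbb P_0$ be the law in which $\theta^*$ has the same prior but rewards are generated from $\theta^*-\theta^k$. Under $\mathbb P_0$, the vector $v_{t,k}$ is independent of $\theta^k$. Hence (7) bounds $\mathbb P_0(\mathcal L_{t,k})$.

By sequential exposure, the likelihood ratio $\Lambda$ of the agent's knowledge, given $\theta^*$, is a product of at most $\bar n_k$ factors $\exp(\delta_j\omega_j-\delta_j^2/2)$. Here $\delta_j=\langle A_j,\theta^k\rangle$. Whichever arm is played, $|\delta_j|=|\langle X_j,\theta^k\rangle|$. The conditional second moment of each factor is therefore
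$$\mathbb E\,e^{\langle X,\theta^k\rangle^2}\le(1-2\|\theta^k\|_2^2)^{-1/2}\le e^{2\|\theta^k\|_2^2}.$$
The first inequality uses that $\langle X,\theta^k\rangle$ is $\|\theta^k\|_2$-sub-Gaussian, and the second uses $\|\theta^k\|_2^2\le1/4$. It follows that $\mathbb E_0\Lambda^2\le\exp(2\bar n_k\|\theta^k\|_2^2)=d^{s_k/128}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal L_{t,k})\le\big(d^{s_k/128}d^{-s_k/64}\big)^{1/2}=d^{-s_k/256}.\tag{8}$$

**The scheduler.** Assign to each schedule in $\mathcal Q$ one index as in (a). Let $E_k$ be the event that the realized schedule has index $k$. Couple all runs by using the same parameter, contexts and noise. The actual run then coincides with the run in which its realized schedule is forced. A union bound over $\mathcal Q$ and (8) give
$$\mathbb P(E_k\cap\mathcal L_{t,k})\le|\mathcal Q|d^{-s_k/256}\qquad(t\le g_k).$$
Since every $\rho_{t,k}$ is nonnegative, the averaged regret is at least
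$$\sum_k\pi_k\sum_{t\le g_k}\mathbb E\rho_{t,k}\ge\sum_k\frac{\pi_kg_k\|\theta^k\|_2}{5}\Big(\mathbb P(E_k)-|\mathcal Q|d^{-s_k/256}\Big)_+ .$$
By (b), the positive parts sum to at least $1/2$. Substituting $\|\theta^k\|_2=\frac1{16}\sqrt{s_k\log d/\bar n_k}$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Condition on the contacts, and fix a round with $n=n_i(t)-1\ge1$ known samples. Put $\varepsilon=\varepsilon_n$ and $\hat\Sigma=\frac1n\sum_jA_jA_j^\top$. Let $\bar\Sigma\succeq\kappa\Sigma$ be the average of the conditional expectations in (6).

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$, all entries of $\frac1n\sum_j\omega_jA_j$ and of $\hat\Sigma-\bar\Sigma$ have absolute value at most $\varepsilon$. On this event, optimality of the Lasso shows that its error $v$ satisfies
$$v^\top\hat\Sigma v\le2\varepsilon\|v\|_1+4\varepsilon(\|v_S\|_1-\|v_{S^c}\|_1)=6\varepsilon\|v_S\|_1-2\varepsilon\|v_{S^c}\|_1 .$$
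Thus $\|v_{S^c}\|_1\le3\|v_S\|_1$, and Assumption 2 gives
$$\kappa\|v\|_\Sigma^2\le v^\top\hat\Sigma v+\varepsilon\|v\|_1^2\le\frac{6\varepsilon\sqrt s}{\phi_0}\|v\|_\Sigma+\frac{16\varepsilon s}{\phi_0^2}\|v\|_\Sigma^2 .$$
Since $n\ge t-1$, the last coefficient is at most $\kappa/2$ once $t\ge Cs^2\log d$. Then $\|v\|_\Sigma\le12\varepsilon\sqrt s/(\kappa\phi_0)$.

On fresh contexts $(X_a)$, the greedy arm has regret at most $2\max_a|\langle X_a,v\rangle|$. Its expectation is at most $2\sqrt K\|v\|_\Sigma\le C\sqrt{D/n_i(t)}$. The earlier rounds, and the rounds in which the event fails, cost at most $2$ each. ∎

### A.3 Proof of Lemma 3

Start from $\{i\}$ and go backward through the synchronizations, adding the contacts of all current members. Suppose that the set has size $w$, and reveal its $w$ contacts one at a time. Each hits an agent already present with probability at most $(2w-2)/(N-1)\le2w/N$.

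The new size is therefore $2w-Y$, where $0\le Y\le w$ and $\mathbb EY\le2w^2/N$. By convexity on $[0,w]$,
$$\mathbb E\frac1{2w-Y}\le\frac1{2w}+\frac{\mathbb EY}{2w^2}\le\frac1{2w}+\frac1N .$$
Iterating from $w=1$ proves the lemma. ∎

### A.4 Proof of Lemma 4

In round $t$, agent $i$ can compute $\bar\beta_j$ for every $j\le n_i(t)$, so $\hat\theta_t$ is well defined. Consider the first $n=n_i(T)\le NT$ samples in its list.

**Cumulative error.** Let $\delta_j(\beta)=\langle A_j,\beta-\theta^*\rangle\in[-2,2]$ and
$$Z_j=\sum_{\beta\in\Theta}\exp\Big(\sum_{l\le j}\big(\tfrac12\omega_l\delta_l(\beta)-\tfrac14\delta_l(\beta)^2\big)\Big).$$
After normalization, the terms of $Z_{j-1}$ are the weights that define $\bar\beta_j$. For $|\delta|\le2$, sub-Gaussianity gives
$$\mathbb E\,e^{\omega\delta/2-\delta^2/4}\le e^{-\delta^2/8}\le1-\delta^2/16.$$
Applying Jensen's inequality to the logarithm and to the square, and then using (6), we obtain
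$$\mathbb E\log\frac{Z_j}{Z_{j-1}}\le-\frac1{16}\mathbb E\,\delta_j(\bar\beta_j)^2\le-\frac\kappa{16}\mathbb E\|\bar\beta_j-\theta^*\|_\Sigma^2 .$$
Rounding $\theta^*$ toward zero gives a point of $\Theta$ within $\ell_1$-distance $1/(NT)$. Its term alone shows that $\mathbb E\log Z_n\ge-1$. As $Z_0=|\Theta|$,
$$\sum_{j\le n}\mathbb E\|\bar\beta_j-\theta^*\|_\Sigma^2\le\frac{16}\kappa(\log|\Theta|+1)\le CD .$$
The intervals in step 3 are disjoint subsets of $(0,n]$, and the $t$-th has length at least $t/U$. By convexity,
$$\sum_{t\le T}t\,\mathbb E\|\hat\theta_t-\theta^*\|_\Sigma^2\le CUD.\tag{9}$$

**From error to regret.** The estimate $\hat\theta_t$ is independent of the contexts of round $t$. We may therefore evaluate the expected regret of all rounds on one tuple $(X_a)\sim p$ that is independent of the run.

Let $\Delta_a$ be the gap of arm $a$ on this tuple, and let $\mathcal T_a$ be the set of rounds whose estimate selects it. For $t\in\mathcal T_a$,
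$$\Delta_a\le e_t:=2\max_{a'}|\langle X_{a'},\hat\theta_t-\theta^*\rangle|.$$
Also, $|\mathcal T_a|^2\le2\sum_{t\in\mathcal T_a}t$. Hence
$$\Big(\sum_a|\mathcal T_a|\Delta_a\Big)^2\le K\sum_a|\mathcal T_a|^2\Delta_a^2\le2K\sum_{t\le T}t\,e_t^2 .$$
Finally, $\mathbb Ee_t^2\le4K\,\mathbb E\|\hat\theta_t-\theta^*\|_\Sigma^2$. Together with (9), this gives $R_i(T)^2\le CUD$. ∎

## Appendix B: Proof of Theorems 1 and 2

Let $u=T/\Gamma_B$. By (3) and $N\le F^L\le2N$, both theorems assert the rate $\sqrt{Du}$. By (2), $u\ge\frac12s^3\log d$.

**Upper bound.** The sequence $x_b$ increases and $x_{B+1}=T$. At most $x_{b+1}$ rounds lie in $(\lceil x_b\rceil,\lceil x_{b+1}\rceil]$. In each of them, $n_i(t)\ge x_bW$, where $W$ counts the agents whose knowledge reaches $i$ during burst $b$.

With a server, $W=F^{m_b}$. With random contacts, Lemma 3 and $2^{m_b}\le2N$ give $\mathbb E[1/W]\le5F^{-m_b}$. Moreover, (3) gives $x_{b+1}^2/(x_bF^{m_b})=2^{b-B+1}u$. Using $n_i(t)\ge t$ before the first burst, we get
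$$\sum_t\mathbb E\,n_i(t)^{-1/2}\le2\sqrt{\lceil x_1\rceil}+\sum_{b=1}^B\sqrt{5\cdot2^{b-B+1}u}\le C\sqrt u .$$
Since $s^2\log d\le\sqrt{2Du}$, Lemma 2 gives $R_i(T)\le C\sqrt{Du}$.

**Deadlines.** Put $k_0=0$ and $k_b=m_1+\dots+m_b$. For $k\in\{0,\dots,M\}$, its *stage* is the largest $b\le B$ with $k_b\le k$. Its *offset* is $j=k-k_b$. Define
$$G_k=u\,8^{B-b}\,\Gamma_bF^{3j/4},\qquad g_k=\lceil G_k\rceil,\qquad\bar n_k=126\,u\,8^{B-b}\,\Gamma_b^2F^j .$$
Then $G_M=T$ and $\bar n_k\ge s^2\log d$. Let $J=\{k:G_k\le T\}$.

Given any schedule, let $k$ be the smallest index with $t_{k+1}\ge G_k$. It exists because $t_{M+1}=G_M$, and it belongs to $J$. We claim that
$$n_i(g_k)\le\bar n_k.\tag{10}$$

We have $g_k\le t_{k+1}$, and $t_{l+1}<G_l$ for all $l<k$. Before round $g_k$, a sample from a round after $t_l$ can travel only through synchronizations $l+1,\dots,k$. Put $l_0=\max(0,k-L)$ and count the known samples by round.

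- If $k\ge1$, the rounds up to $t_{l_0+1}$ contribute at most $G_{l_0}V(k)=G_{l_0}F^{k-l_0}$.
- For $l_0<l<k$, the rounds in $(t_l,t_{l+1}]$ contribute at most $G_lF^{k-l}$.
- The rounds after $t_k$, together with the extra unit in $n_i$, contribute at most $g_k\le2G_k$.

Therefore
$$n_i(g_k)\le2\sum_{l=l_0}^kG_lF^{k-l}.$$
Every index $l$ in this sum has stage $b$ or $b-1$. Let $j'$ be its offset. If its stage is $b$, then
$$G_lF^{k-l}=u\,8^{B-b}\,\Gamma_bF^jF^{-j'/4}.$$
If its stage is $b-1$, then $k-l=m_b+j-j'$, and (3) gives
$$G_lF^{k-l}=u\,8^{B-b+1}\,\Gamma_b^2F^jF^{-j'/4}.$$
We have $\Gamma_b\ge1$ and $\sum_{j'\ge0}F^{-j'/4}\le7$. Since $2(7+56)=126$, claim (10) follows.

Set $z_k=2^{-(B-b)-j/6}\le1$. The definitions give
$$\frac{g_k^2}{\bar n_k}\ge\frac{u\,8^{B-b}F^{j/2}}{126}\ge\frac{u}{126\,z_k^3}.\tag{11}$$

**Fixed schedules.** Combining (5), (10) and (11) gives an instance with $R_i(T)\ge\frac1{160}\sqrt{Du/126}$.

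**Omniscient schedules.** Distinct indices have distinct pairs $(b,j)$, so
$$\sum_kz_k\le\frac2{1-2^{-1/6}}\le19.$$
For $k\in J$, put
$$\pi_k=\frac{z_k}{\sum_{l\in J}z_l}\ge\frac{z_k}{19},\qquad s_k=\Big\lfloor\frac s2\Big(\pi_k+\frac1{M+1}\Big)\Big\rfloor .$$
Then $\sum s_k\le s$. If $s\ge2(M+1)$, we also have $s_k\ge s\pi_k/2$ and $s_k\ge\lfloor s/(2M+2)\rfloor$.

Let $\mathcal Q$ be the set of all schedules, so that $|\mathcal Q|\le(T+1)^M$. Condition (a) of Lemma 1 is (10). Since $T\le d^{c_0}$, condition (b) holds when $s\ge C(M+1)^2$. By (11), every $k\in J$ satisfies
$$\pi_k^2g_k^2\,\frac{s_k\log d}{\bar n_k}\ge\frac{Du}{252}\Big(\frac{\pi_k}{z_k}\Big)^3\ge\frac{Du}{252\cdot19^3}.$$
Lemma 1 now gives an instance on which $R_i(T)$ is at least an absolute constant times $\sqrt{Du}$. ∎

## Appendix C: Proof of Theorem 3

Let $u=T/h_M\ge T/N$. Write $\Phi_k=h_k^2-h_k$ for the minimum in (4), so that $\Phi_0=0$. The convex function $\psi(x)=x^2/u-x$ is increasing on $[u,\infty)$, and it satisfies $\psi(0)=0$ and $\psi(uh_k)=u\Phi_k$. By (1), for $t_k<t\le t_{k+1}$,
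$$n_i(t)=t+\sum_{m=1}^kS_i(m)\,t_{k+1-m}.\tag{12}$$

**Lower bound.** Given a fixed schedule, let $k$ be the smallest index with $t_{k+1}\ge uh_k$. It exists because $t_{M+1}=uh_M$. Put $t=\lceil uh_k\rceil$. Then $t_l<uh_{l-1}$ for $1\le l\le k$, and hence $t_k<t\le t_{k+1}$.

Let $i$ attain the minimum $\Phi_k$. By (12),
$$n_i(t)\le t+u\Phi_k\le t+\psi(t)=t^2/u .$$
Since $t^2/u\ge u\ge s^2\log d$, inequality (5) gives an instance with $R_i(T)\ge\sqrt{Du}/160$.

**Upper bound.** Take $t_l=\lceil uh_{l-1}\rceil$, and let $t_k<t\le t_{k+1}$. By (12), $n_i(t)\ge t+u\Phi_k$ for every $i$. Also $t/2\le uh_k$, so convexity gives $\psi(t/2)\le u\Phi_k$. Therefore
$$\frac{t^2}{4u}=\frac t2+\psi(t/2)\le n_i(t).$$
Lemma 4 with $U=4u$ gives $R_i(T)\le C\sqrt{Du}$ for every agent. ∎
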